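\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\H{\mathcal{H}}
\def\S{\mathfrak{S}}
\def\one{\mathbf{1}}
\def\E{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{On universal locking of the squashed entanglement and its corollaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The squashed entanglement never exceeds one half of the quantum mutual information. We show that local noise and one classical bit are enough to close the gap between them. Given any state of a finite-dimensional system $AB$ and any $\varepsilon>0$, one can add uncorrelated local noise so that the result is an equal mixture of two explicit states with squashed entanglement at least $\frac12 I(A\!:\!B)-\varepsilon$. This bound is optimal up to the additive constant $\frac12\log2$. In general, the noise cannot be omitted and the weight $1/2$ cannot be increased.

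As an application we obtain a converse to Shirokov's continuity conditions for the squashed entanglement in infinite-dimensional bipartite and multipartite systems. Consider a converging sequence of states whose limit has finite mutual information. Apply strongly converging local channels and split the image into an equal mixture of two converging sequences whose limits have finite marginal entropies. The squashed entanglement is continuous along all sequences obtained in this way if and only if the mutual information is continuous along the original one. In the bipartite case the largest possible jump of the mean squashed entanglement is exactly half the jump of the mutual information.
\end{abstract}

\tableofcontents

\section{Introduction}

The squashed entanglement of a bipartite state is the quantity
$$
E_{sq}(\rho_{AB})=\tfrac12\inf_{\rho_{ABE}}I(A\!:\!B|E)_\rho ,
$$
where $\rho_{ABE}$ runs over all extensions of $\rho_{AB}$ \cite{CW,Tucci}. The trivial extension gives
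\begin{equation}\label{triv}
E_{sq}(\rho_{AB})\leq\tfrac12 I(A\!:\!B)_\rho .
\end{equation}
This bound is often very poor, since separable states can have arbitrarily large mutual information.

Nevertheless, in infinite dimensions the mutual information controls the continuity of $E_{sq}$. Shirokov proved that
\begin{equation}\label{cond}
\lim_{n\to\infty}I(A\!:\!B)_{\rho^n}=I(A\!:\!B)_{\rho^0}\quad\Rightarrow\quad\lim_{n\to\infty}E_{sq}(\rho^n)=E_{sq}(\rho^0)
\end{equation}
whenever $\rho^n$ tends to a state $\rho^0$ with finite marginal entropies \cite{SE}. In \cite{LSC} he extended this to multipartite systems. He also showed there that the hypothesis of (\ref{cond}) is preserved by strongly converging sequences of local channels, which is what makes it useful. It is preserved as well when a sequence is split into an equal mixture of two converging sequences.

Since classical correlations count in the hypothesis of (\ref{cond}) but not in its conclusion, one may hope for a weaker hypothesis with the same two stability properties. In this paper we show that there is none, as long as the limit state has finite mutual information.

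The reason is the following lower bound (Theorem \ref{main} in Section 4). For \emph{any} state $\rho_{AB}$ of a finite-dimensional system and any $\varepsilon>0$ there are local states $\omega_{A'}$, $\omega_{B'}$ and a decomposition
\begin{equation}\label{intro}
\rho_{AB}\otimes\omega_{A'}\otimes\omega_{B'}=\tfrac12(\sigma_++\sigma_-)\quad\textrm{with}\quad E_{sq}(\sigma_\pm)\geq\tfrac12I(A\!:\!B)_\rho-\varepsilon,
\end{equation}
where $E_{sq}$ is taken between $AA'$ and $BB'$. For no such decomposition can both values $E_{sq}(\sigma_\pm)$ exceed $\frac12I(A\!:\!B)_\rho+\frac12\log2$.

A large drop of an entanglement measure caused by the loss of one bit or qubit is called locking \cite{HHHO}. The result closest to (\ref{intro}) is due to Christandl and Winter \cite{CW+}, who proved locking of $E_{sq}$ for the flower states by means of an entropic uncertainty relation. It gives (\ref{intro}), without any noise, for the uniform perfectly correlated classical state on an even number of values. Multipartite flower states are treated in \cite{Y}, and locking of the two-way distillable entanglement and key is shown in \cite{Lock}. All these results concern specially constructed states, while (\ref{intro}) holds for every state and has no dimension-dependent loss.

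The usual operational lower bounds on $E_{sq}$ cannot give (\ref{intro}). If $\rho_{AB}$ is separable, then the relative entropy of entanglement of $\sigma_\pm$ is at most $\log2$. The same is then true of the distillable key \cite{Key} and of the PPT distillable entanglement \cite{Rains}, which Lami has recently shown to be a lower bound on $E_{sq}$ \cite{Lami}.

Our proof uses several known ideas. The states $\sigma_\pm$ are built in Section 3 from a controlled swap with many copies of a state, as in the convex split method \cite{ADJ}, and from a Hadamard matrix. Such matrices are known to produce asymptotic freeness \cite{AnF}. In Section 4 we iterate the isometries used by Lin, Kim and Hsieh \cite{LKH} to prove operator weak monotonicity. We obtain entropies by differentiating the three-line inequality at the boundary of the strip, as in \cite{Wilde,Lami}. The main step is a subexponential norm estimate for a long product of weighted swaps (Lemma \ref{norm}).

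In Section 5 we characterize $\frac12I(A\!:\!B)$ as the least subadditive non-lockable upper bound on $E_{sq}$ that does not increase under local noise. We then prove the converse to (\ref{cond}) and to its multipartite version.

\section{Preliminaries}

All Hilbert spaces are separable and all logarithms are natural. We write $\one$ for the unit operator, $\pi_X$ for the maximally mixed state of a finite-dimensional system $X$, and $H$ for the von Neumann and Shannon entropies. Tensor factors $\one$ are omitted. Channels $\Phi^n$ \emph{strongly converge} to $\Phi^0$ if $\Phi^n(\rho)\to\Phi^0(\rho)$ for each state $\rho$.

In infinite dimensions $I(A\!:\!B|C)$ denotes the extended conditional mutual information of \cite{CMI}. It is nonnegative, lower semicontinuous and monotone under channels on $A$ and $B$, and it obeys the chain rule. It is finite and continuous if $A$ or $B$ is finite-dimensional. Its multipartite version satisfies
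\begin{equation}\label{multi}
I(A_1\!:\ldots:\!A_m|C)=\sum_{k=2}^mI(A_k\!:\!A_1\ldots A_{k-1}|C)
\end{equation}
for every ordering of the parties \cite[Section 3]{LSC}. We abbreviate $I(A_1\!:\ldots:\!A_m)_\rho$ to $I(\rho)$ and write $A_k^c$ for the union of all parties other than $A_k$. If $E$ is finite-dimensional, then
\begin{equation}\label{finE}
I(A_1\!:\ldots:\!A_m|E)=I(A_1\!:\ldots:\!A_m)+\Big[I(A_1\ldots A_m\!:\!E)-\sum_{k=1}^mI(A_k\!:\!E)\Big],
\end{equation}
and the expression in brackets is a continuous function of the state. Taking a classical $E$, we obtain for finite mixtures
\begin{equation}\label{mix}
\sum_ip_iI(\rho_i)-H(\{p_i\})\leq I\Big(\sum_ip_i\rho_i\Big)\leq\sum_ip_iI(\rho_i)+mH(\{p_i\}).
\end{equation}

The multipartite squashed entanglement is $E_{sq}=\frac12\inf I(A_1\!:\ldots:\!A_m|E)$. In finite dimensions it does not increase under local channels or, on average, under local measurements \cite{CW,Y}. Let $\S_*$ be the set of states with $H(\rho_{A_k})<+\infty$ for all $k$. We need two results from \cite{LSC}.
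\begin{itemize}
\item[(F1)] Let $\rho^n\to\rho^0$ and $I(\rho^0)<+\infty$. The jump $\limsup_nI(\rho^n)-I(\rho^0)$ does not increase if strongly converging sequences of local channels are applied to the states $\rho^n$. This follows from \cite[Theorem 3A]{LSC}.
\item[(F2)] On $\S_*$ the function $E_{sq}$ is lower semicontinuous, and its defining infimum can be restricted to finite-dimensional $E$. If $\rho^n\to\rho^0\in\S_*$ and $I(\rho^n)\to I(\rho^0)$, then $E_{sq}(\rho^n)\to E_{sq}(\rho^0)$. See \cite[Proposition 5]{LSC} and its proof.
\end{itemize}

We also use the Alicki--Fannes inequality \cite{AF} in the form
\begin{equation}\label{AF}
|H(A|C)_\rho-H(A|C)_\sigma|\leq\eta_A(\|\rho-\sigma\|_1),
\end{equation}
where $\eta_A$ is nondecreasing, depends only on $\dim\H_A$, and tends to zero at zero. By the argument of \cite{CW}, it implies that the bipartite $E_{sq}$ has a modulus of continuity depending only on $\dim\H_A$.

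\section{Splitting of a state by local noise}

\subsection{The construction}

Let $\rho$ be a state of a finite-dimensional system $AB$. Fix $M\in\mathbb N$ and $L=2^\ell$ with $\ell\geq1$. Let $A'$ be an $M$-dimensional system and put
$$
X=AA',\qquad\varrho_{XB}=\rho_{AB}\otimes\pi_{A'}.
$$
Take $L$ copies of the system $XB$, the first of which is $XB$ itself. Let $B'$ consist of the other $L-1$ copies and of an $L$-dimensional register $J$. The state
$$
\tilde\rho=\varrho^{\otimes L}\otimes\pi_J=\rho_{AB}\otimes\pi_{A'}\otimes\omega_{B'},\qquad\omega_{B'}=\varrho^{\otimes(L-1)}\otimes\pi_J,
$$
is obtained from $\rho$ by adding local noise with respect to the partition $X\!:\!BB'$.

Let $h$ be the operator on $\H_J$ given by the $\ell$-th tensor power of $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. It is a self-adjoint unitary with $\Tr h=0$ and $|h_{jk}|=L^{-1/2}$. Let $U_j$ exchange the first and the $j$-th copies of $XB$, with $U_1=\one$, and put
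$$
G=\sum_{j=1}^LU_j\otimes|j\rangle\langle j|_J,\qquad W_L=GhG.
$$
Both $G$ and $W_L$ are self-adjoint unitaries commuting with $\tilde\rho$. For an operator $b$ on $\H_{XB}$ we have $GbG=\sum_jb^{(j)}\otimes|j\rangle\langle j|$, where $b^{(j)}$ is $b$ acting on the $j$-th copy. Hence, for $r\geq1$,
\begin{equation}\label{mom}
\begin{split}
&\Tr\tilde\rho\,b_0W_Lb_1\cdots W_Lb_r\\
&\qquad=\frac1L\sum_{j_0,\ldots,j_{r-1}}h_{j_0j_1}\cdots h_{j_{r-1}j_0}\Tr\varrho^{\otimes L}b_0^{(j_0)}\cdots b_{r-1}^{(j_{r-1})}b_r^{(j_0)}.
\end{split}
\end{equation}
For $r=1$ this is zero, since $\Tr h=0$. So the operators
\begin{equation}\label{sigma}
\sigma_\pm=\sigma_\pm^{M,L}=(\one\pm W_L)\tilde\rho
\end{equation}
are states, and
\begin{equation}\label{props}
\tfrac12(\sigma_++\sigma_-)=\tilde\rho,\qquad W_L\sigma_\pm=\pm\sigma_\pm,\qquad[\sigma_\pm]_{XB}=\varrho .
\end{equation}

\subsection{The limit of large noise}

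We describe the limit of $W_L$ as $L\to\infty$ with $M$ fixed. It is a special case of the reduced free product \cite{VDN}, but we need only the following explicit model.

Let $\varphi\in\mathcal K=\H_{XBR}$ be a purification of $\varrho$, and let $\mathcal K^\circ$ be its orthogonal complement. Put
$$
\mathcal G=\bigoplus_{r\geq0}(\mathcal K^\circ)^{\otimes r}\otimes\mathbb C^2,\quad\textrm{so that}\quad\mathcal G=\mathbb C^2\oplus(\mathcal K^\circ\otimes\mathcal G),
$$
and let $e_0,e_1$ be an orthonormal basis of the first summand. Define a self-adjoint unitary $W_\infty$ on $\mathcal K\otimes\mathcal G$ by the exchanges
$$
\varphi\otimes e_0\leftrightarrow\varphi\otimes e_1,\qquad\chi\otimes g\leftrightarrow\varphi\otimes(\chi\otimes g)\quad(\chi\in\mathcal K^\circ,\ g\in\mathcal G).
$$
Operators on $\H_{XB}$ act on the factor $\mathcal K$. Let $\Omega=\varphi\otimes e_0$ and $\Psi=|\varphi\rangle\langle\varphi|\otimes\one_{\mathcal G}$. By construction,
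\begin{equation}\label{corner}
(\one-\Psi)W_\infty(\one-\Psi)=0 .
\end{equation}

\begin{lemma}\label{free}
For any operators $b_0,\ldots,b_r$ on $\H_{XB}$,
$$
\lim_{L\to\infty}\Tr\tilde\rho\,b_0W_Lb_1\cdots W_Lb_r=\langle\Omega|b_0W_\infty b_1\cdots W_\infty b_r|\Omega\rangle .
$$
\end{lemma}

\emph{Proof.} The case $r=0$ is clear. Call $b$ centered if $\Tr\varrho b=0$. Every operator is a centered one plus a scalar, and $W_L^2=\one$ for all $L\leq\infty$. By induction on $r$, we may therefore assume that $r\geq1$ and that $b_1,\ldots,b_{r-1}$ are centered.

A term in (\ref{mom}) then vanishes if one of the indices $j_1,\ldots,j_{r-1}$ differs from all the other indices. In each remaining term the indices take at most $(r+1)/2$ distinct values. So there are $O(L^{(r+1)/2})$ such terms, and each contributes $O(L^{-1-r/2})$. The left side of the claimed equality is thus zero.

The vector $W_\infty b_r\Omega$ lies in the subspace $\varphi\otimes\{e_0\}^\perp$. This subspace is invariant under $W_\infty b$ for centered $b$, since $b\varphi\in\mathcal K^\circ$, and it is orthogonal to $b_0^*\Omega$. So the right side is zero too. $\square$\medskip

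Let $D$ be a finite-dimensional system. By a \emph{polynomial} $p(W)$ we mean a finite sum of words $b_0Wb_1\cdots Wb_r$ whose coefficients $b_i$ are operators on $\H_{XBD}$. Polynomials of bounded degree form a finite-dimensional space.

\begin{lemma}\label{transfer}
Let $\mathcal P$ be a bounded set of polynomials of bounded degree, and suppose that $\|p(W_\infty)\|\leq a$ for all $p\in\mathcal P$. Then for all sufficiently large $L$ the inequality
$$
\Tr\xi\,p(W_L)^*p(W_L)\leq(a+1)^2
$$
holds for every $p\in\mathcal P$ and every state $\xi$ of $XBB'D$ extending $\sigma_+^{M,L}$ or $\sigma_-^{M,L}$.
\end{lemma}

\emph{Proof.} Let $d=\dim\H_D$. Averaging over the $d^2$ Weyl unitaries on $D$ gives $\xi\leq d^2\sigma_\pm\otimes\pi_D\leq2d^2\tilde\rho\otimes\pi_D$. Fix $p\in\mathcal P$, and put $Z_L=p(W_L)^*p(W_L)$ and $f(x)=\max\{x-a^2,0\}$. Then
$$
\Tr\xi Z_L\leq a^2+2d^2\Tr(\tilde\rho\otimes\pi_D)f(Z_L).
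$$
The operators $Z_L$ are uniformly bounded. By Lemma \ref{free}, their moments in the states $\tilde\rho\otimes\pi_D$ converge to the moments of $Z_\infty$ in the state $|\Omega\rangle\langle\Omega|\otimes\pi_D$. Since $f(Z_\infty)=0$, the Weierstrass theorem shows that the last term tends to zero.

The seminorms $p\mapsto[\Tr\xi\,p(W_L)^*p(W_L)]^{1/2}$ are equicontinuous in $L$ and $\xi$. So it suffices to apply the above argument to a fine enough finite net in $\mathcal P$. $\square$

\section{Lower bound for the squashed entanglement}

\subsection{The main result}

\begin{theorem}\label{main}
{\rm A)} Let $\rho$ be a state of a finite-dimensional system $AB$, and let $\sigma_\pm^{M,L}$ be the states (\ref{sigma}) with the partition $AA'\!:\!BB'$. Then
$$
\liminf_{M\to\infty}\,\liminf_{L\to\infty}E_{sq}(\sigma_\pm^{M,L})\geq\tfrac12I(A\!:\!B)_\rho .
$$
{\rm B)} Let $\rho$ be any bipartite state. If $\,\Phi_A\otimes\Phi_B(\rho)=\frac12(\sigma_++\sigma_-)$ for some channels $\Phi_A,\Phi_B$ and states $\sigma_\pm$, then
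$$
\tfrac12\left[E_{sq}(\sigma_+)+E_{sq}(\sigma_-)\right]\leq\tfrac12I(A\!:\!B)_\rho+\tfrac12\log2 .
$$
\end{theorem}

Theorem \ref{main}A gives (\ref{intro}). The same lower bound follows for every measure dominating $E_{sq}$, such as the entanglement cost \cite{CW}. Theorem \ref{main}B shows that no other construction can gain more than $\frac12\log2$, even if it uses arbitrary local channels.\medskip

\emph{Proof.} Part B follows from (\ref{triv}), (\ref{mix}) and the monotonicity of the mutual information. We prove part A in three steps.

\emph{Step 1: choice of the noise.} We may assume that $\alpha=\rho_A$ and $\beta=\rho_B$ are invertible. Put $\tau=\alpha\otimes\beta$. Powers and the logarithm of $\rho$ are taken on its support and are set to zero on its kernel. For $u\in\mathbb C$ let
$$
K(u)=\rho^u\tau^{-u},\qquad\widetilde K(u)=\tau^{-u}\rho^u=K(\bar u)^*,\qquad c=\sup_{0\leq\re u\leq1/2}\|K(u)\|^2 .
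$$
The functions $K$ and $\widetilde K$ are entire and bounded on vertical strips. Their values on the imaginary axis are contractions, and $1\leq c<+\infty$.

Fix $s>0$ and $k\in\mathbb N$, and put $n=k^2$. Divide $\{1,\ldots,n\}$ into $k$ consecutive blocks of length $k$. Let $\theta_1,\ldots,\theta_n$ be real Gaussian variables with mean zero and variance $s^2$. They are taken equal within each block and independent in different blocks.

Let $D=D_1\ldots D_n$ consist of $n$ copies of $X$, and let $S_j$ exchange $X$ and $D_j$. For $\re z=1/2$ define
\begin{equation}\label{poly}
\begin{split}
Y_j(w)&=K(z/2+w)\,S_j\,\widetilde K(z/2-w),\\
p_z(W)&=\E\;WY_1(i\theta_1)W\cdots WY_n(i\theta_n)W .
\end{split}
\end{equation}
The polynomials $p_z$ form a bounded set. Take any $M\geq2^{n+1}c^n$ and put
$$
\kappa=(n+2)\,c^ke^{k/(32s^2)}+2 .
$$
Lemma \ref{norm} below gives $\|p_z(W_\infty)\|\leq\kappa-1$. By Lemma \ref{transfer}, for all sufficiently large $L$ we have
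\begin{equation}\label{kappa}
\Tr\xi\,p_z(W_L)^*p_z(W_L)\leq\kappa^2
\end{equation}
whenever $\re z=1/2$ and $\xi$ extends $\sigma_+$ or $\sigma_-$. Fix such an $L$. Note that $M$ and $L$ are chosen before any squashing extension.

\emph{Step 2: interpolation.} Take an extension of $\sigma_\pm$ to a finite-dimensional system $E$. Purify it by a vector $\psi\in\H_{XBB'EF}$ with finite-dimensional $F$. Put $W=\pm W_L$, so that $W\psi=\psi$ by (\ref{props}). For a positive definite state $\gamma$ of $XEF$, to be chosen in Step 3, let
$$
C(z)=\gamma_{XF}^{z}\,\gamma_F^{-z}\,\gamma_E^{-z}\,\gamma_{XE}^{z},\qquad\Gamma(z,\theta)=K(z/2+i\theta)\,C(z)\,\widetilde K(z/2-i\theta),
$$
$$
g(z)=\E\,\langle\psi|W\Gamma(z,\theta_1)W\cdots W\Gamma(z,\theta_n)W|\psi\rangle .
$$
The function $g$ is entire and bounded on the strip $0\leq\re z\leq1/2$. For imaginary $z$ all the factors are contractions, so $|g(z)|\leq1$. The operator $\Gamma(0,\theta)$ is the support projector of $\rho$. It fixes $\psi$ by (\ref{props}), so $g(0)=1$.

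For $\re z=1/2$, Lemma \ref{chain} below provides isometries $V_E$ and $V_F$, not depending on the $\theta_j$, such that
$$
|g(z)|=|\langle V_E\psi|p_z(W_L)|V_F\psi\rangle|\leq\|p_z(W_L)V_F\psi\|\leq\kappa .
$$
The last inequality is (\ref{kappa}). It applies because $V_F$ does not change the marginal on $XBB'$. By the three-line theorem, $|g(x)|\leq\kappa^{2x}$ for $0\leq x\leq1/2$, and hence
\begin{equation}\label{three}
\re g'(0)\leq2\log\kappa .
\end{equation}

\emph{Step 3: the derivative.} Consider the unit vectors $\psi_\theta=\tau^{i\theta}\rho^{-i\theta}\psi$ and the state $\mu=\E\,|\psi_{\theta_1}\rangle\langle\psi_{\theta_1}|$. At $z=0$ every factor in $g$ is self-adjoint and fixes $\psi$. Since
$$
K(z/2+i\theta)\widetilde K(z/2-i\theta)=\rho^{z/2+i\theta}\tau^{-z}\rho^{z/2-i\theta},
$$
the product rule gives
$$
\frac{g'(0)}n=\E\,\langle\psi|\log\rho-\rho^{i\theta_1}(\log\tau)\rho^{-i\theta_1}|\psi\rangle+\Tr\mu\,C'(0).
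$$
The marginal of $\psi$ on $AB$ is $\rho$, so the first term equals $I(A\!:\!B)_\rho$. In the second term,
$$
C'(0)=\log\gamma_{XF}-\log\gamma_F-\log\gamma_E+\log\gamma_{XE}.
$$
Take $\gamma=(1-t)\mu_{XEF}+t\pi_{XEF}$ and let $t\to0$. Then (\ref{three}) becomes
\begin{equation}\label{weak}
H(X|E)_\mu+H(X|F)_\mu\geq I(A\!:\!B)_\rho-\frac2n\log\kappa .
\end{equation}

It remains to replace $\mu$ by $\psi$. Put $a=\|\log\rho\|+\|\log\tau\|$. Then $\|\psi_\theta-\psi\|\leq a|\theta|$, and so $\|\mu-|\psi\rangle\langle\psi|\|_1\leq2as$. The two states have the same marginal on $A'EF$, since $\psi_\theta$ is obtained from $\psi$ by a unitary on $AB$. Write $H(X|E)=H(A|A'E)+H(A'|E)$, and similarly for $F$. By (\ref{AF}), each entropy in (\ref{weak}) changes by at most $\eta_A(2as)$, which does not depend on $M$, $L$, $E$ or $F$. As $\psi$ is pure, we obtain
$$
I(X\!:\!BB'|E)_\psi=H(X|E)_\psi+H(X|F)_\psi\geq I(A\!:\!B)_\rho-\frac2n\log\kappa-2\eta_A(2as).
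$$
By (F2), half of the right side is a lower bound for the iterated limit in part A. For fixed $s$ we have $\log\kappa=O(k)$, while $n=k^2$. Letting $k\to\infty$ and then $s\to0$ completes the proof. $\square$

\begin{lemma}\label{norm}
For $\re z=1/2$ the polynomial (\ref{poly}) satisfies
$$
\|p_z(W_\infty)\|\leq(n+2)\,c^ke^{k/(32s^2)}+2^{n+1}c^n/M .
$$
\end{lemma}

\emph{Proof.} Write $Y=Y_j(w)=K(u)S_j\widetilde K(v)$, where $u=z/2+w$ and $v=z/2-w$. For $|\re w|\leq1/4$ we have $\|Y\|\leq c$. We claim that
\begin{align}
\|\Psi Y\Psi\|&\leq c/M&&\textrm{if }\re w=0,\label{y0}\\
\|Y\Psi\|&=1&&\textrm{if }\re w=1/4,\label{y1}\\
\|\Psi Y\|&=1&&\textrm{if }\re w=-1/4.\label{y2}
\end{align}
The operator $\langle\varphi|Y|\varphi\rangle$ is the copy on $D_j$ of $\pi_{A'}\otimes\Tr_B[\widetilde K(v)\rho K(u)]$. This proves (\ref{y0}).

If $\re w=1/4$, then $\re u=1/2$ and $\re v=0$. So $\widetilde K(v)\varphi$ is a unit vector with marginal $\tau^{-v}\rho\tau^v$ on $AB$, and hence with marginal $\beta$ on $B$. The operator $S_jK(u)^*K(u)S_j$ is $\tau^{-\bar u}\rho\tau^{-u}$ acting on $B$ and on the copy of $A$ in $D_j$. Therefore $\langle\varphi|Y^*Y|\varphi\rangle$ is the copy on $D_j$ of
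$$
\Tr_B[\beta\,\tau^{-\bar u}\rho\,\tau^{-u}]=\alpha^{-\bar u}\,\Tr_B[\beta^{1-u-\bar u}\rho]\,\alpha^{-u}=\one .
$$
This proves (\ref{y1}). The same computation for $Y^*=K(\bar v)S_j\widetilde K(\bar u)$ proves (\ref{y2}).

We now expand into creation and annihilation parts, as in Haagerup's inequality \cite{Haag}. By (\ref{corner}), $W_\infty=W^++W^-$, where
$$
W^+=\Psi W_\infty,\qquad W^-=(\one-\Psi)W_\infty\Psi
$$
are contractions. This splits $p_z(W_\infty)$ into $2^{n+1}$ terms. A term containing $W^-Y_jW^+$ has norm at most $c^n/M$ by (\ref{y0}).

There are $n+2$ other terms, one for each $r=0,\ldots,n+1$. In the $r$-th of them the first $r$ factors $W_\infty$ are replaced by $W^+$ and the rest by $W^-$. So $Y_j$ is followed by $\Psi$ if $j<r$, and it is preceded by $\Psi$ if $j>r$.

If $f$ is entire and bounded on vertical strips, then shifting the contour in the Gaussian integral gives
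\begin{equation}\label{shift}
\|\E f(i\theta_1)\|\leq e^{x^2/(2s^2)}\sup_{\re w=x}\|f(w)\|,\qquad x\in\mathbb R.
\end{equation}
Apply (\ref{shift}) successively to the variables of the $k$ blocks. Take $x=1/4$ for the blocks lying to the left of $r$, and $x=-1/4$ for those lying to its right. Take $x=0$ for the block containing $r$, if there is one. By (\ref{y1}) and (\ref{y2}), the shifted integrand has norm at most $c^k$. So each of the $n+2$ terms has norm at most $c^ke^{k/(32s^2)}$. $\square$\medskip

For $n=1$, the following lemma is the factorization used in \cite[Lemma 1]{LKH}.

\begin{lemma}\label{chain}
Let $\re z=1/2$, and let $D'$ be a copy of $D$. There are isometries $V_E:\H_E\to\H_{DD'E}$ and $V_F:\H_F\to\H_{DD'F}$ such that
$$
N_0C(z)N_1\cdots C(z)N_n=V_E^*\,N_0S_1N_1\cdots S_nN_n\,V_F
$$
for all operators $N_0,\ldots,N_n$ on $\H_{XBB'}$.
\end{lemma}

\emph{Proof.} In an orthonormal basis of $\H_X$ write
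$$
\gamma_{XF}^z\gamma_F^{-z}=\sum_{a,l}|a\rangle\langle l|\otimes P_{al},\qquad\gamma_E^{-z}\gamma_{XE}^z=\sum_{l,b}|l\rangle\langle b|\otimes Q_{lb},
$$
where $P_{al}$ acts on $F$ and $Q_{lb}$ acts on $E$. Then $C(z)=\sum_{a,b,l}|a\rangle\langle b|\otimes P_{al}\otimes Q_{lb}$. Since $z+\bar z=1$,
$$
\sum_{a,l}P_{al}^*P_{al}=\gamma_F^{-\bar z}\gamma_F\gamma_F^{-z}=\one,\qquad\sum_{l,b}Q_{lb}Q_{lb}^*=\gamma_E^{-z}\gamma_E\gamma_E^{-\bar z}=\one .
$$
Hence the formulae
\begin{align*}
V_F&=\sum|a_1\ldots a_n\rangle_D\,|l_1\ldots l_n\rangle_{D'}\otimes P_{a_1l_1}\cdots P_{a_nl_n},\\
V_E&=\sum|b_1\ldots b_n\rangle_D\,|l_1\ldots l_n\rangle_{D'}\otimes(Q_{l_1b_1}\cdots Q_{l_nb_n})^*
\end{align*}
define isometries. The identity follows by expanding both sides and using $\langle b|_{D_j}S_j|a\rangle_{D_j}=|a\rangle\langle b|_X$. $\square$

\subsection{On the sharpness of the result}

The first example shows that the noise in (\ref{intro}) cannot be omitted, even for classical states.

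\begin{example}
Let $\rho=\frac1d\sum_{k=1}^d|k\rangle\langle k|_A\otimes\pi_k$ with $\dim\H_A=d$. Here the $\pi_k$ are maximally mixed states on mutually orthogonal subspaces of $\H_B$ of dimensions $q^k$. Then $I(A\!:\!B)_\rho=\log d$.

Any state $\sigma\leq2\rho$ has the form $\rho^{1/2}Z\rho^{1/2}$ with $\|Z\|\leq2$. Put $P_k=|k\rangle\langle k|_A$. The block $P_k\sigma P_l$ has rank at most $q^{\min\{k,l\}}$ and operator norm at most $\frac2dq^{-(k+l)/2}$. Hence
$$
\Big\|\sigma-\sum_kP_k\sigma P_k\Big\|_1\leq2d\,q^{-1/2}.
$$
The state $\sum_kP_k\sigma P_k$ is separable. By the remark after (\ref{AF}), $\sup_{\sigma\leq2\rho}E_{sq}(\sigma)$ tends to zero as $q\to\infty$ with $d$ fixed.
\end{example}

The second example shows that (\ref{intro}) has no analogue for a component of weight $p>1/2$.

\begin{example}
Let $\rho=\frac1d\sum_{k=1}^d|kk\rangle\langle kk|$ and $\tilde\rho=\rho\otimes\omega_{A'}\otimes\omega_{B'}$, with arbitrary finite-dimensional noise. We show that every state $\sigma$ with $p\sigma\leq\tilde\rho$, where $p\geq1/2$, satisfies
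$$
E_{sq}(\sigma)\leq(1-p)\,I(A\!:\!B)_\rho+\tfrac52\log2 .
$$
Write $p\sigma=\tilde\rho^{1/2}Z^2\tilde\rho^{1/2}$, where $0\leq Z\leq\one$ is supported on the support of $\tilde\rho$. Put $P_k=|kk\rangle\langle kk|_{AB}$ and consider the extension
$$
p^{-1}\sum_k\tilde\rho^{1/2}ZP_kZ\tilde\rho^{1/2}\otimes|k\rangle\langle k|_E .
$$
Measuring $A$ or $B$ in the basis $\{|k\rangle\}$ gives the value of $E$ with probability
$$
p^{-1}\Tr\tilde\rho\Big(\sum_kP_kZP_k\Big)^2\geq p^{-1}(\Tr\tilde\rho Z)^2\geq p^{-1}(\Tr\tilde\rho Z^2)^2=p .
$$
The outcome has entropy at least $\log(pd)$. By Fano's inequality, $I(AA'\!:\!E)$ and $I(BB'\!:\!E)$ are both at least $p\log d-2\log2$. Also $I(AA'BB'\!:\!E)\leq\log d$, and $I(\sigma)\leq\log(2d)$ because $\sigma\leq2d\,\tilde\rho_{AA'}\otimes\tilde\rho_{BB'}$. The claim now follows from (\ref{finE}).
\end{example}

The bound in Theorem \ref{main}B is attained by the flower states \cite{CW+}. We do not know whether it can be approached for every $\rho$. We have also made no attempt to minimize the size of the noise.

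\section{Applications}

\subsection{Non-lockable upper bounds on the squashed entanglement}

Theorem \ref{main} shows that the bound (\ref{triv}) is the best one of its kind.

\begin{corollary}
Let $f$ be a real function on the states of all finite-dimensional bipartite systems such that
\begin{itemize}
\item $f\geq E_{sq}$;
\item $f(\rho_{AB}\otimes\omega_{A'}\otimes\omega_{B'})\leq f(\rho_{AB})$ for all local states $\omega_{A'}$ and $\omega_{B'}$;
\item discarding a classical bit held by the first party decreases $f$ by at most a constant $C$.
\end{itemize}
Then $f(\rho)\geq\frac12I(A\!:\!B)_\rho-C$ for all $\rho$. If $f$ is also subadditive on tensor products, then $f(\rho)\geq\frac12I(A\!:\!B)_\rho$.
\end{corollary}

The function $\frac12I(A\!:\!B)$ itself has all these properties, with $C=\frac12\log2$.\smallskip

\emph{Proof.} Take the states in (\ref{intro}) and give the sign to the first party. By monotonicity under local measurements, the state $\frac12\sum_\pm\sigma_\pm\otimes|\pm\rangle\langle\pm|$ has squashed entanglement at least $\frac12I(A\!:\!B)_\rho-\varepsilon$. The value of $f$ at this state is at most $f(\rho)+C$. This proves the first claim. For the second one, apply the first to $\rho^{\otimes n}$, divide by $n$ and let $n\to\infty$. $\square$

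\subsection{Converse to the continuity conditions}

Let $A_1,\ldots,A_m$ be infinite-dimensional systems, $m\geq2$, and let $\rho^n\to\rho^0$ be states of $A_1\ldots A_m$. A \emph{splitting} of $\{\rho^n\}$ is a pair of converging sequences of states $\sigma^n_\pm\to\sigma^0_\pm$, with $\sigma^0_\pm\in\S_*$, such that
$$
\tfrac12(\sigma^n_++\sigma^n_-)=\Phi_1^n\otimes\cdots\otimes\Phi^n_m(\rho^n),\qquad n\geq0,
$$
for some local channels $\Phi^n_k$ strongly converging to channels $\Phi^0_k$. The \emph{jump} of the splitting is
$$
\delta=\limsup_{n\to\infty}\frac12\sum_\pm\left[E_{sq}(\sigma^n_\pm)-E_{sq}(\sigma^0_\pm)\right].
$$

\begin{theorem}\label{jump}
Let $I(\rho^0)<+\infty$ and $\Delta=\limsup_nI(\rho^n)-I(\rho^0)\in[0,+\infty]$.\smallskip

\noindent{\rm A)} Every splitting of $\{\rho^n\}$ has $\delta\leq\Delta/2$.\smallskip

\noindent{\rm B)} There is a splitting with $\delta\geq\frac{\Delta}{2(m-1)}$ for which $\sigma^0_+=\sigma^0_-$ is a pure product state.\smallskip

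\noindent{\rm C)} If $\rho^0\in\S_*$, there is a splitting with $\delta\geq\frac{\Delta}{2(m-1)}$ for which all the $\Phi^0_k$ are identity channels and $\sigma^0_+=\sigma^0_-=\rho^0$.
\end{theorem}

For $m=2$, Theorem \ref{jump} states that the largest jump of a splitting is exactly $\Delta/2$. This holds even if all the $\rho^n$ are finite mixtures of product states, in which case $E_{sq}$ vanishes on them and on all their images under local channels.\medskip

\emph{Proof.} A) We may assume that $\Delta<+\infty$, so that all the mutual informations below are finite for large $n$. Let $\bar\sigma^n=\frac12(\sigma^n_++\sigma^n_-)$. Identity (\ref{finE}), with $E$ recording the sign, shows that $\frac12\sum_\pm I(\sigma^n_\pm)-I(\bar\sigma^n)$ tends to its value at $n=0$. So (F1) gives
\begin{equation}\label{halves}
\limsup_{n\to\infty}\frac12\sum_\pm\left[I(\sigma^n_\pm)-I(\sigma^0_\pm)\right]\leq\Delta .
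\end{equation}
Next we argue as in \cite{SE,LSC}. Any extension of $\sigma^0_\pm$ to a finite-dimensional system $E$ is a limit of extensions of $\sigma^n_\pm$ to $E$. To see this, apply a fixed channel to the purifying system of converging purifications. Hence (\ref{finE}) and (F2) imply that
$$
\limsup_{n\to\infty}\left[2E_{sq}(\sigma^n_\pm)-I(\sigma^n_\pm)\right]\leq2E_{sq}(\sigma^0_\pm)-I(\sigma^0_\pm).
$$
Together with (\ref{halves}), this gives $\delta\leq\Delta/2$.\smallskip

B), C) We first locate the jump in a part of $\rho^n$ of vanishing weight. Identify each $\H_{A_k}$ with a space having the orthonormal basis $|0\rangle,|1\rangle,\ldots$ For $0\leq r<r'\leq\infty$ let $Q_{r,r'}$ project onto the span of the vectors $|i\rangle$ with $r<i\leq r'$, and put
$$
\Theta_{r,r'}(x)=Q_{r,r'}\,x\,Q_{r,r'}+[\Tr(\one-Q_{r,r'})x]\,|0\rangle\langle0| .
$$
The channel $\Theta_{r,\infty}$ has a finite-dimensional environment $E$. Apply it to the parties one at a time. By (\ref{multi}) and the chain rule, the $k$-th application lowers the mutual information by a term $I(E\!:\!A_k^c|A_k)$, which is finite and continuous in the state. Consequently, for each $r$,
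$$
\limsup_{n\to\infty}I(\Theta_{r,\infty}^{\otimes m}(\rho^n))=\Delta+I(\Theta_{r,\infty}^{\otimes m}(\rho^0))\geq\Delta .
$$
The channels $\Theta_{r,r'}$ strongly converge to $\Theta_{r,\infty}$ as $r'\to\infty$. By lower semicontinuity and a diagonal argument, there are $r_n\to\infty$ and finite $r'_n>r_n$ such that
\begin{equation}\label{tail}
\limsup_{n\to\infty}I(\Theta_n^{\otimes m}(\rho^n))\geq\Delta,\qquad\Theta_n=\Theta_{r_n,r'_n}.
\end{equation}

Put $Q_n=Q_{r_n,r'_n}$ and $P_n=\one-Q_{r_n,\infty}$. In part B let $\Lambda_n=\Theta_n$. In part C let
$$
\Lambda_n(x)=P_nxP_n+Q_nxQ_n+[\Tr(\one-P_n-Q_n)x]\,|0\rangle\langle0| .
$$
In both cases $\Theta_n\circ\Lambda_n=\Theta_n$, and
$$
\Lambda_n^{\otimes m}(\rho^n)=\sum_{T\subseteq\{1,\ldots,m\}}p^n_T\,\nu^n_T .
$$
Here $\nu^n_T$ is a state supported on the range of $Q_n$ for the parties in $T$ and on the range of $P_n$ for the others. Since $\rho^n\to\rho^0$ and $r_n\to\infty$, we have $p^n_\emptyset\to1$. Let $\lambda^n_T=\Theta_n^{\otimes m}(\nu^n_T)$. By (\ref{mix}) and (\ref{tail}),
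\begin{equation}\label{blocks}
\limsup_{n\to\infty}\sum_Tp^n_TI(\lambda^n_T)\geq\Delta .
\end{equation}

In the state $\lambda^n_T$ the parties outside $T$ are in the pure state $|0\rangle$. So $I(\lambda^n_T)=0$ if $|T|\leq1$. If $|T|\geq2$, then (\ref{multi}) and monotonicity give an index $k\in T$ with
$$
I(A_k\!:\!A^c_k)_{\nu^n_T}\geq I(A_k\!:\!A^c_k)_{\lambda^n_T}\geq\frac{I(\lambda^n_T)}{m-1}.
$$
Apply (\ref{intro}), with $\varepsilon=1/n$, to the finite-dimensional state $\nu^n_T$ and the partition $A_k\!:\!A_k^c$. Assign the first noise state to party $k$ and the second one to any other party in $T$.

For each party $j$, let $\omega^n_j$ be the tensor product of all the noise states assigned to it. Let $\Phi^n_j$ be the channel $\Lambda_n$ followed by
$$
x\mapsto(\one-Q_n)x(\one-Q_n)+V(Q_nxQ_n\otimes\omega^n_j)V^*,
$$
where $V$ is an isometry into the range of $\one-P_n$. Since $P_n\to\one$ strongly, the channels $\Phi^n_j$ strongly converge. The limit is the constant channel with output $|0\rangle\langle0|$ in part B, and the identity channel in part C. Let $\sigma^0$ be the image of $\rho^0$ under the limit channels.

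The image of $\rho^n$ consists of blocks indexed by $T$, with weights $p^n_T$. The blocks are distinguished by the local measurements $\{P_n,\one-P_n\}$. Up to local isometries, a block with $|T|\geq2$ is $\nu^n_T$ tensored with the noise chosen for it and with further local states. Split it by (\ref{intro}) into two halves $\sigma^n_{T,\pm}$. By (\ref{multi}), the $m$-partite squashed entanglement is at least the bipartite one across $A_k\!:\!A_k^c$. So
$$
E_{sq}(\sigma^n_{T,\pm})\geq\frac{I(\lambda^n_T)}{2(m-1)}-\frac1n .
$$
For $|T|\leq1$ let both states $\sigma^n_{T,\pm}$ be the block itself.

The states $\sigma^n_\pm=\sum_Tp^n_T\sigma^n_{T,\pm}$ and $\nu^n_\emptyset$ all tend to $\sigma^0\in\S_*$, because $p^n_\emptyset\to1$. Thus we have a splitting. By monotonicity under local measurements,
$$
E_{sq}(\sigma^n_\pm)\geq p^n_\emptyset E_{sq}(\nu^n_\emptyset)+\frac1{2(m-1)}\sum_Tp^n_TI(\lambda^n_T)-\frac1n .
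$$
By (F2), $\liminf_nE_{sq}(\nu^n_\emptyset)\geq E_{sq}(\sigma^0)$. Now (\ref{blocks}) gives the required bound on $\delta$. $\square$

\begin{corollary}\label{crit}
Let $\rho^n\to\rho^0$ and $I(\rho^0)<+\infty$. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $I(\rho^n)\to I(\rho^0)$;
\item[\rm(ii)] $E_{sq}(\sigma^n_\pm)\to E_{sq}(\sigma^0_\pm)$ for both signs and every splitting of $\{\rho^n\}$.
\end{itemize}
\end{corollary}

\emph{Proof.} If (i) holds, then (\ref{halves}) and lower semicontinuity give $I(\sigma^n_\pm)\to I(\sigma^0_\pm)$. So (ii) follows from (F2). If (i) fails, then $\Delta>0$ by lower semicontinuity, and (ii) fails by Theorem \ref{jump}B. $\square$\medskip

Corollary \ref{crit} answers the question raised in the Introduction. Suppose that a property of converging sequences guarantees continuity of $E_{sq}$ whenever the limit lies in $\S_*$. Suppose also that it passes to images under strongly converging local channels and to converging halves of equal mixtures. Then every sequence with this property and with $I(\rho^0)<+\infty$ satisfies (i). In this sense the hypothesis on the mutual information in Propositions 4 and 5B of \cite{LSC} cannot be weakened.

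\end{document}
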